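\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\Gamma}
\newcommand{\xstar}{x_\star}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\enorm}[1]{\Vert #1\Vert_E}
\newcommand{\fnorm}[1]{\Vert #1\Vert_F}
\newcommand{\hnorm}[1]{\Vert #1\Vert_H}
\newcommand{\atob}[2]{\emph{#1)} $\Rightarrow$ \emph{#2)}.}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\sign}{sign}
\setlist[enumerate]{label=\emph{\roman*)},itemsep=0ex}

\title{Separating Hyperplanes for Quasi-Monotone Functionals without a Separation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
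We give a short proof of Steinwart's characterization of the quasi-monotone functionals whose level sets
are cut out by a unique family of normalized linear functionals. Existence, boundedness, and uniqueness
follow together from one inequality and the intermediate value theorem. The proof uses no separation theorem,
and it shows that the assumption of an interior point for an auxiliary norm is unnecessary once a cone
decomposition is available. We also supply a condition missing from the original converse implication,
and we recover the theorems on measurable and continuous dependence on the level.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $B$ be a convex set in a normed space, lying in a closed hyperplane that avoids the origin.
Let $\G:B\to\R$ be continuous with convex level sets, and let $I$ be the interior of $\G(B)$.
Steinwart \cite{St15} studied two questions about such a functional:
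\begin{enumerate}
\item When does every level $r\in I$ admit a bounded linear functional $z_r'$ on $\spann B$,
unique up to a positive factor, with
\begin{equation}\label{sep}
 \sign z_r'(x)=\sign\bigl(\G(x)-r\bigr)\,,\qquad x\in B\,?
\end{equation}
\item How regular is $z_r'$ as a function of $r$?
\end{enumerate}
His main result, given for two different norms in \cite[Theorems 2.3 and 2.4]{St15}, answers the first question.
The purpose of this paper is to prove it more simply.

The questions come from property elicitation. There $B$ consists of distributions, $\G$ is a
statistic such as the mean, and one looks for a score whose expectation is minimized at $\G$.
Convex level sets are necessary for this, and Osband's principle proposes to build the score by integrating the
functionals $z_r'$ over $r$, see \cite{Os85,LaPeSh08,Gn11,La13,StPaWiZh14}.

The proof in \cite{St15} builds on Lambert \cite{La13} and on the appendix of \cite{StPaWiZh14}, and it
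passes through ten intermediate results. It works in an auxiliary norm in which $B$ has relative interior points,
finds interior points of $\{\G<r\}$ and $\{\G>r\}$, and separates these sets by the Hahn--Banach theorem.
Further arguments make the separation strict, turn the affine functional into a linear one, establish its
boundedness in the original norm, and prove uniqueness.

A parallel line of work in utility theory concerns preferences with the betweenness property, see
Dekel \cite{De86}, Chew \cite{Ch89}, and Payr\'o \cite{Pa25}. Shorter proofs of Dekel's representation were given by
Conlon \cite{Co95}, whose note we know only from its abstract, and by Akita \cite{Ak24}. The latter
applies the finite-dimensional separation theorem on polytopes and glues the resulting functions together.
However, betweenness is \emph{strict} quasi-monotonicity, which in Steinwart's theorem has to be deduced from
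a local condition. Moreover, these representations yield affine functions on $B$, whose boundedness on $\spann B$
requires another argument.

We instead write down the hyperplane at the outset: it has to be $N_r:=\spann\{\G=r\}$. The intermediate value
theorem shows that $N_r$ has codimension at most one. For $\G(q)<r<\G(p)$ we then prove
\begin{equation}\label{idea}
 d(p-q,N_r)>0\,,
\end{equation}
because otherwise a single point would be both a mixture of points above level $r$ and a mixture of points below it.
The quotient map modulo $N_r$ is now the desired functional. Inequality \eqref{idea} replaces the
separation theorem, the strictness argument, and the boundedness argument, and uniqueness is automatic.

Several ingredients are borrowed. Mixing a point with a fixed better or worse one until a given level is reached
is a standard device of utility theory, see \cite{De86} and \cite[Eq.~(1)]{Ak24}. The identity $\ker z_r'=N_r$
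is proved, after $z_r'$ has been constructed, in \cite[Lemma 6.9]{St15}. Perturbations by small elements of the cone over $B$
are used to prove boundedness in \cite[Theorem 6.8]{St15}. Steinwart credits both of these ideas to \cite{La13}.
Our contribution is the observation that such perturbations prove \eqref{idea} directly, before any functional is available.

Section \ref{sec:exist} states the characterization, and Section \ref{sec:dep} states the results on the second question.
Section \ref{sec:qm} contains the one fact about quasi-monotonicity that we need. The proofs follow in
Sections \ref{sec:proof-1} and \ref{sec:proof-2}. They use no result from the works cited above.

\section{Existence and Uniqueness of the Separating Functionals}\label{sec:exist}

In this section we state the characterization for a single norm and then specialize it to the two settings of \cite{St15}.

Throughout, $B$ is a non-empty convex subset of a real normed space $(E,\enorm\cdot)$, and $\G:B\to\R$ is a map. We put
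\[
 H:=\spann B\,,\quad C:=\{tx: t\ge0,\ x\in B\}\,,\quad I:=\operatorname{int}\G(B)\,,\quad B_0:=\G^{-1}(I)\,.
\]
Sets such as $\{\G=r\}$ are always subsets of $B$, and $N_r:=\spann\{\G=r\}$.
A function $\G$ on a convex set is \emph{quasi-monotone} if
\[
 \min\{\G(x),\G(y)\}\le\G\bigl((1-t)x+ty\bigr)\le\max\{\G(x),\G(y)\}
\]
for all $x,y$ and $t\in(0,1)$. It is \emph{strictly quasi-monotone} if, in addition, both inequalities are strict
whenever $\G(x)\neq\G(y)$.

The next four assumptions keep their labels from \cite{St15}, but we formulate them for an arbitrary norm $\norm\cdot$ on $H$.

\begin{description}[itemsep=0ex]
\item[B1 (Base of a cone).] Some continuous linear $\varphi':H\to\R$ equals $1$ on $B$.
\item[B3 (Cone decomposition).] For some $K>0$, each $z\in H$ can be written as $z=z^+-z^-$ with $z^\pm\in C$ and
 $\norm{z^+}+\norm{z^-}\le K\norm z$.
\item[G1 (Continuity and convex levels).] $\G$ is continuous, and every set $\{\G=r\}$ is convex.
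\item[G2 (Locally non-constant).] For $r\in I$, each point of $\{\G=r\}$ lies in the closure of $\{\G<r\}$ and in
 the closure of $\{\G>r\}$.
\end{description}

\begin{definition}
A linear map $z_r':H\to\R$ \emph{separates at level $r$} if it satisfies \eqref{sep}.
A \emph{separating family} $(z_r')_{r\in I}$ consists of one such map for each $r\in I$.
\end{definition}

Here is the main result.

\begin{theorem}\label{main}
Equip $H$ with a norm for which \textbf{B1} and \textbf{B3} hold. For every map $\G:B\to\R$, these four statements are equivalent:
\begin{enumerate}
\item \textbf{G1} and \textbf{G2} hold.
\item $\G$ is continuous and quasi-monotone, and it is strictly quasi-monotone on $B_0$.
\item $\G(B)$ is an interval, and $\G$ has a separating family of bounded functionals.
\item $\G(B)$ is an interval, and $\G$ has exactly one separating family of functionals of norm one.
\end{enumerate}
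If they are true, then \textbf{G2} holds for every norm on $H$.
\end{theorem}

The clause ``$\G(B)$ is an interval'' is absent from \cite[Theorems 2.3 and 2.4]{St15}, but without it \emph{iii)} does
not imply \emph{i)} or \emph{ii)}. Indeed, the set $B:=\{1\}\times[0,1]\subset\R^2$ meets all assumptions of those theorems.
Let $\G(1,t):=t$ for $t<1$ and $\G(1,1):=2$. Then $I=(0,1)$ and $z_r'(s,t):=t-rs$ is a separating family,
although $\G$ is discontinuous. Since every continuous $\G$ satisfies the clause, adding it is the weakest possible repair.
The equivalence of \emph{iii)} and \emph{iv)} remains true without the clause, as we check after the proof of Theorem \ref{main}.

The results in \cite{St15} involve two more assumptions.

\begin{description}[itemsep=0ex]
\item[B2* (Interior point for a stronger norm).] There are $\xstar\in B$, a norm $\fnorm\cdot\ge\enorm\cdot$ on
 $F:=\spann(B-\xstar)$, and $\rho>0$ such that $\xstar+y\in B$ for all $y\in F$ with $\fnorm y\le\rho$.
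\item[B4 (Denseness).] $H$ is dense in $E$.
\end{description}

Under \textbf{B1} and \textbf{B2*}, the functional $\varphi'$ vanishes on $F$ but not at $\xstar$. Hence
$H=F\oplus\R\xstar$, and
\[
 \hnorm{y+\alpha\xstar}:=\fnorm y+|\alpha|\,\enorm{\xstar}\,,\qquad y\in F,\ \alpha\in\R,
\]
is a norm on $H$ with $\hnorm\cdot\ge\enorm\cdot$. As $B-B\subset F$, the norms $\hnorm\cdot$ and $\fnorm\cdot$
induce the same metric on $B$. Parts a) and b) below are thus Theorems 2.3 and 2.4 of \cite{St15}, with the repair just described.

\begin{corollary}\label{two-norms}
Assume \textbf{B2*}, and assume \textbf{B1} for $\enorm\cdot$.
\begin{enumerate}[label=\textup{\alph*)}]
\item Statements i) to iv) are equivalent for the norm $\hnorm\cdot$.
\item If \textbf{B3} holds for $\enorm\cdot$, then i) to iv) are equivalent for $\enorm\cdot$, and they remain so when
 \textbf{G2} in i) is required for $\hnorm\cdot$. If they hold together with \textbf{B4}, then each $z_r'$ from iv)
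 has a unique extension $\hat z_r'\in E'$, and this extension has norm one.
\end{enumerate}
\end{corollary}

Theorem \ref{main} covers more than this corollary. For example, let $B$ be the set of \emph{all} probability measures on
a measurable space, with the total variation norm. The total mass gives \textbf{B1}, and the Jordan decomposition
gives \textbf{B3} with $K=1$. In contrast, \textbf{B2*} fails for the Borel probability measures on $[0,1]$, since it would force every
point to be an atom of $\xstar$.

The passage from $B$ to its closure $\overline B$ in $E$, which is \cite[Theorem 2.5]{St15}, does not need \textbf{B2*} either.

\begin{corollary}\label{closure}
Assume \textbf{B1}, \textbf{B3}, \textbf{B4}, \textbf{G1}, and \textbf{G2} for $\enorm\cdot$, and let $\hat z_r'\in E'$
extend the normalized separating functionals. Let $\hat\G:\overline B\to\R$ be a continuous extension of $\G$ that has
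the property in \textbf{G2} at every $r\in I$. Then
$\sign\hat z_r'(x)=\sign(\hat\G(x)-r)$ for all $x\in\overline B$ and $r\in I$.
\end{corollary}

\section{Measurable and Continuous Dependence on the Level}\label{sec:dep}

Our construction also shortens the treatment of the second question. In this section we assume
\textbf{B1}, \textbf{B3}, \textbf{B4}, \textbf{G1}, and \textbf{G2} for $\enorm\cdot$, and we write
$Z(r):=\hat z_r'\in E'$ for the extended normalized separating functionals.

\begin{theorem}\label{meas}
For each $x\in E$, the function $r\mapsto\hat z_r'(x)$ is Borel measurable. If $E'$ is separable, then
$Z:I\to E'$ is Borel measurable for the norm topology, and it is a pointwise norm limit of simple Borel maps.
\end{theorem}

This contains \cite[Theorem 3.1]{St15}, which is proved by measurable selection. That result additionally assumes that $E$ is complete
and $B_0$ is a Borel set, and it gives Lebesgue measurability only.
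The next theorem contains \cite[Theorem 4.1 and Corollary 4.2]{St15}, and it needs neither separability nor completeness.

\begin{theorem}\label{cont}
For every sequence $r_n\to r$ in $I$, these three statements are equivalent:
\begin{enumerate}
\item $d(x,N_{r_n})\to d(x,N_r)$ for some $x\in H\setminus N_r$.
\item $d(x,N_{r_n})\to d(x,N_r)$ for all $x\in E$.
\item $\hat z_{r_n}'(x)\to\hat z_r'(x)$ for all $x\in E$.
\end{enumerate}
If $E$ is finite-dimensional, then $Z$ is norm continuous.
\end{theorem}

\section{Quasi-Monotonicity}\label{sec:qm}

Directly from the definition, $\G$ is quasi-monotone if and only if all sets $\{\G<r\}$ and $\{\G>r\}$ are convex.
The following fact is known, see e.g.~\cite[Lemma 5.2]{St15}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{convex}
Under \textbf{G1}, the sets $\{\G<r\}$ and $\{\G>r\}$ are convex for all $r\in\R$.
\end{lemma}

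\begin{proof}
Suppose that $w$ lies on the segment $[x,y]\subset B$ and that $\max\{\G(x),\G(y)\}<s<\G(w)$ for some $s$. By the intermediate value theorem,
both $[x,w]$ and $[w,y]$ meet $\{\G=s\}$. This set is convex, so it contains $w$, a contradiction.
Hence $\G(w)\le\max\{\G(x),\G(y)\}$, and the same argument applies to $-\G$.
\end{proof}

\section{Proofs for Section \ref{sec:exist}}\label{sec:proof-1}

The next proposition contains the whole construction.

\begin{proposition}\label{core}
Assume \textbf{B1}, \textbf{B3}, \textbf{G1}, and \textbf{G2}, and let $p,q\in B$ and $r\in\R$ satisfy $\G(q)<r<\G(p)$.
Then there is a bounded linear functional $f_r$ on $H$ that separates at level $r$, with $\ker f_r=N_r$ and $f_r(p-q)=1$.
Every linear functional that separates at level $r$ is a positive multiple of $f_r$.
\end{proposition}

\begin{proof}
By \textbf{B1}, the formula $\tilde\G(x):=\G(x/\varphi'(x))$ extends $\G$ continuously to the convex set $C\setminus\{0\}$.
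Let $C_-$, $C_0$, $C_+$ be the subsets on which $\tilde\G<r$, $\tilde\G=r$, $\tilde\G>r$.
They consist of the positive multiples of $\{\G<r\}$, $\{\G=r\}$, $\{\G>r\}$, which are non-empty and convex by \textbf{G1} and
Lemma \ref{convex}. So each of them is closed under sums and positive multiples. In particular, $N_r=C_0-C_0$.
Put $e:=p-q$, and use the continuity of $\tilde\G$ to choose $\delta>0$ with
\begin{equation}\label{delta}
 \tilde\G(q+c)<r<\tilde\G(p+c)\qquad\text{for all $c\in C$ with $\norm c<K\delta$.}
\end{equation}

\emph{Step 1: $d(e,N_r)\ge\delta$.} We claim that
\begin{equation}\label{key}
 \norm{e+u-v}\ge\delta\qquad\text{for all $u\in C_+$ and $v\in C_-$.}
\end{equation}
Otherwise \textbf{B3} gives $e+u-v=z^+-z^-$ with $z^\pm\in C$ and $\norm{z^\pm}<K\delta$, that is,
\[
 (p+z^-)+u=(q+z^+)+v\,.
\]
By \eqref{delta}, the left side lies in $C_+$ and the right side in $C_-$, which is impossible.
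By \textbf{G2}, every point of $C_0$ is a limit of points of $C_+$ and also of points of $C_-$.
Hence \eqref{key} persists for $u,v\in C_0$, and this says $d(e,N_r)\ge\delta$.

\emph{Step 2: modulo $N_r$, every point of $C_+\cup(-C_-)$ is a positive multiple of $e$.}
Let $u\in C_+$ and $v\in C_-$. By the intermediate value theorem, the open segment between them meets $C_0\subset N_r$.
Thus $u$ and $-v$ are positive multiples of each other modulo $N_r$. As $u$ and $v$ were arbitrary, all points of
$C_+\cup(-C_-)$ are positive multiples of one another modulo $N_r$. They include $p$ and $-q$, whose sum is $e$, and the claim follows.

Since $C_-\cup C_0\cup C_+$ spans $H$, the two steps give $H=N_r\oplus\R e$. We define
\[
 f_r(y+te):=t\,,\qquad y\in N_r,\ t\in\R\,.
\]
Step 1 gives $\norm{y+te}\ge\delta|t|$, so that
\begin{equation}\label{bound}
 \norm{f_r}\le1/\delta\,.
\end{equation}
The functional $f_r$ vanishes on $C_0$, and by Step 2 it is positive on $C_+$ and negative on $C_-$. So it separates at level $r$.
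Finally, any linear functional that separates at level $r$ vanishes on $N_r$ and is positive at $e$. It is therefore a positive multiple of $f_r$.
\end{proof}

The remaining implications of the theorem are routine, and we argue much as in \cite{St15}.

\begin{proof}[Proof of Theorem \ref{main}]
\atob{i}{iv} The continuous image $\G(B)$ of a convex set is an interval. For $r\in I$ there are $p,q\in B$ with
$\G(q)<r<\G(p)$, and by Proposition \ref{core} the only separating functional of norm one is $f_r/\norm{f_r}$.

\atob{iv}{iii} There is nothing to prove.

\atob{iii}{ii} Let $s\in\R$ be such that $\{\G<s\}\neq B$. Since $\G(B)$ is an interval containing a value $\ge s$, we have
$(\G(x),s)\subset I$ whenever $\G(x)<s$. Hence $\{\G<s\}$ is the nested union of the sets
$\{\G<r\}=B\cap\{z_r'<0\}$ over $r\in I$ with $r<s$. It follows that $\{\G<s\}$ is convex and open in $B$ for every $s\in\R$,
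and by symmetry so is $\{\G>s\}$. Thus $\G$ is continuous and quasi-monotone, and $B_0$ is convex.
Now let $x,y\in B_0$ with $r:=\G(x)<\G(y)=:s$. Then $z_r'(x)=0<z_r'(y)$ and $z_s'(x)<0=z_s'(y)$.
On the open segment between $x$ and $y$ we therefore have $z_r'>0>z_s'$, that is, $r<\G<s$.

\atob{ii}{i} Quasi-monotone functions have convex level sets, so \textbf{G1} holds.
Let $\G(x)=r\in I$. As $I$ is open, there are $x^\pm\in B_0$ with $\G(x^-)<r<\G(x^+)$. Strictness gives
\[
 \G\bigl(x+t(x^--x)\bigr)<r<\G\bigl(x+t(x^+-x)\bigr)\,,\qquad t\in(0,1)\,.
\]
Letting $t\to0$ proves \textbf{G2} for every norm on $H$, and hence also the last assertion.
\end{proof}

To see that \emph{iii)} implies \emph{iv)} even with the interval clause deleted from both, let $z_r'$ be bounded and separate at level $r\in I$.
Its restriction to $B$ is continuous and affine, so it satisfies \emph{ii)} and hence \emph{i)}, and it takes both signs.
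Proposition \ref{core}, applied to this restriction at level $0$, shows that $z_r'$ is unique up to a positive factor.

\begin{proof}[Proof of Corollary \ref{two-norms}]
a) We check the assumptions of Theorem \ref{main} for $\hnorm\cdot$. Condition \textbf{B1} holds because $\hnorm\cdot\ge\enorm\cdot$.
For $z=y+\alpha\xstar$ with $y\in F$, put
\[
 t:=|\alpha|+\fnorm y/\rho\,,\qquad z^-:=t\xstar\,,\qquad z^+:=z+z^-=(\alpha+t)\xstar+y\,.
\]
Clearly $z^-\in C$. Since $\fnorm y\le\rho(\alpha+t)$, assumption \textbf{B2*} gives $z^+\in C$. With
$M:=\max\{1,\enorm{\xstar}/\rho\}$ we have $\hnorm{z^-}\le M\hnorm z$, so \textbf{B3} holds with $K=1+2M$.

b) Apply Theorem \ref{main} to $\enorm\cdot$. Condition \textbf{G2} for $\hnorm\cdot$ implies \textbf{G2} for the smaller norm $\enorm\cdot$,
and under \textbf{G1} the converse follows from the last assertion of that theorem.
Finally, a bounded functional on a dense subspace has a unique continuous extension, which has the same norm.
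\end{proof}

\begin{proof}[Proof of Corollary \ref{closure}]
Fix $r\in I$ and $q\in\{\G<r\}$. If $\hat\G(x)>r$, then $x$ is a limit of points of $\{\G>r\}$, and so $\hat z_r'(x)\ge0$.
For small $t>0$ the same applies to $(1-t)x+tq$. As $\hat z_r'(q)<0$, this forces $\hat z_r'(x)>0$.
By symmetry, $\hat\G(x)<r$ implies $\hat z_r'(x)<0$. If $\hat\G(x)=r$, then $x$ is a limit of points of each of these two kinds, and so $\hat z_r'(x)=0$.
\end{proof}

\section{Proofs for Section \ref{sec:dep}}\label{sec:proof-2}

We work under the assumptions of Section \ref{sec:dep}. Fix $p,q\in B$ with $\G(q)<\G(p)$ and put $J:=(\G(q),\G(p))$.
Countably many intervals of this form cover $I$, so it suffices to study $Z$ on $J$. For $r\in J$ we extend the
functional $f_r$ of Proposition \ref{core} continuously to $E$. Then
\begin{equation}\label{Z}
 Z(r)=f_r/\norm{f_r}\,,\qquad r\in J\,.
\end{equation}
Normalizing at two fixed points, as in \cite{De86,Ak24}, makes the dependence on $r$ continuous.
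The last step in the proof of this fact follows \cite[Lemma 8.1]{St15}.

\begin{lemma}\label{weak}
For each $x\in E$, the function $r\mapsto f_r(x)$ is continuous on $J$.
\end{lemma}

\begin{proof}
Fix $s\in J$. Since $\tilde\G$ is continuous at $p$ and $q$, a single $\delta$ satisfies \eqref{delta} for all $r$ near $s$.
For these $r$ we have $\norm{f_r}\le1/\delta$ by \eqref{bound}. It is therefore enough to prove $f_r(x)\to f_s(x)$ as $r\to s$ for $x$ in the set
$\{p-q\}\cup\{\G=s\}$, whose span $H$ is dense. For $x=p-q$ we always have $f_r(x)=1$.
Now let $\G(x)=s$, so that $f_s(x)=0$, and let $\varepsilon>0$. By \textbf{G2} and the intermediate value theorem,
for every $r$ close enough to $s$ the convex set $\{y\in B:\enorm{x-y}\le\varepsilon\}$ contains a point $y$ with $\G(y)=r$.
Hence $|f_r(x)|=|f_r(x-y)|\le\varepsilon/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meas}]
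By Lemma \ref{weak}, $r\mapsto\norm{f_r}$ is a supremum of continuous functions. It is thus lower semicontinuous,
and \eqref{Z} gives the first claim. If $E'$ is separable, then so is $E$. With a countable dense subset $D$ of the unit ball of $E$, we see that
\[
 r\mapsto\norm{Z(r)-w'}=\sup_{x\in D}|\hat z_r'(x)-w'(x)|
\]
is Borel measurable for every $w'\in E'$. Open subsets of $E'$ are countable unions of balls, so $Z$ is Borel measurable.
For the last claim, take a dense sequence $(w_k')$ in $E'$ and approximate $Z(r)$ by the first nearest point among $w_1',\dots,w_n'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cont}]
The absolute value of a functional of norm one equals the distance to its kernel. Hence $d(x,N_s)=|\hat z_s'(x)|$ for
$s\in I$ and $x\in H$, and by continuity for $x\in E$. So \emph{iii)} implies \emph{ii)}, which implies \emph{i)} because $N_r\neq H$.
Now let $x$ be as in \emph{i)}, and choose $J$ containing $r$. Then
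\[
 |f_{r_n}(x)|/\norm{f_{r_n}}\to|f_r(x)|/\norm{f_r}\,,
\]
while $f_{r_n}(x)\to f_r(x)\neq0$ by Lemma \ref{weak}. Thus $\norm{f_{r_n}}\to\norm{f_r}$, and \emph{iii)} follows from
\eqref{Z} and Lemma \ref{weak}. If $E$ is finite-dimensional, then Lemma \ref{weak} says that $r\mapsto f_r$ is norm continuous,
and by \eqref{Z} so is $Z$.
\end{proof}

\end{document}
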